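# An Exact Characterization of Causal Markov Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal Markov boundary is a non-redundant set of covariates for predicting an outcome under intervention that cannot be usefully enlarged without losing identifiability. Triantafillou, Jabbari and Cooper (2021) introduced these sets and stated two necessary conditions, for one treatment, one outcome and pre-treatment covariates. We give a necessary and sufficient graphical condition. It covers every semi-Markovian graph, joint treatments and outcomes, any pool of pre- or post-treatment covariates, and any collection of observational and experimental distributions. We show that their claim that every boundary is a back-door set is false as stated, and we determine exactly when it holds. A boundary can be found or recognized in polynomial time, whereas deciding whether a second one exists is NP-complete. We also characterize the functions of the covariates that give identifiable predictions. Such a function can predict almost perfectly when every boundary is almost useless.

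## 1 Introduction

Selecting predictors is harder when the outcome to be predicted follows an action. Under latent confounding, the distribution $P(Y\mid do(X),W)$ may be computable from the available data for one covariate set $W$ and not for another. Adding a covariate can destroy identifiability, and it can also restore it.

Triantafillou et al. (2021) formalized this selection problem through *causal Markov boundaries* (CMBs). Their characterization assumes pre-treatment covariates and faithfulness, and has two parts (Theorems 3.3 and 3.4 of the arXiv version). The *back-door theorem* says that each CMB blocks all back-door paths. The *containment theorem* says that each CMB lies in the observational Markov boundary. Neither says which sets are CMBs, so a search over subsets remains. To our knowledge, later work has not closed this gap.

| | Triantafillou et al. (2021) | This paper |
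|---|---|---|
| Condition | Necessary | Necessary and sufficient |
| Treatments and outcomes | One of each | Any sets |
| Covariates | Pre-treatment | Any pool |
| Data defining a CMB | Observational | Observational and experimental |
| Finding one CMB | Search over subsets | Polynomial time |

*Table 1: Scope of the two characterizations.*

This paper makes three contributions.

- We show that CMBs correspond one-to-one to certain vertex sets, the *maximal clear cores*. Their boundaries contain a best identifiable covariate set in every model, and none can be omitted. This extends the containment theorem and corrects the back-door theorem (Sec. 3).
- We give polynomial-time algorithms for finding and recognizing a CMB, and prove that listing all CMBs is intractable unless P = NP (Sec. 4).
- We give an exact criterion for identifying the post-intervention distribution in an arbitrary subgroup, such as a level set of a risk score (Sec. 5).

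Proofs are in the supplementary materials.

## 2 Preliminaries

Let $G$ be an acyclic directed mixed graph on a finite set $V$ of measured variables. Each variable $i$ takes values $v_i$ in a fixed finite set with at least two elements. We write $G[S]$ for an induced subgraph and $\mathrm{Pa}(S)$ for the parents of $S$. A nonempty set is *c-connected* if the bidirected edges inside it connect it. The *districts* of $S$ are its maximal c-connected subsets.

A *model* places an independent finite-valued latent variable on each bidirected edge. It gives each $i\in V$ a strictly positive kernel $\theta_i(v_i\mid v_{\mathrm{Pa}(i)},u_i)$, where $u_i$ collects the latents on edges at $i$. The distribution of $S$ when all other variables are set by intervention is
$$Q[S]=\mathbb E_u\prod_{i\in S}\theta_i .$$
We use three standard facts (Tian and Pearl, 2002).

- **(Q1)** If $S,S'$ are disjoint and no bidirected edge joins them, then $Q[S\cup S']=Q[S]Q[S']$.
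- **(Q2)** If $S'\subseteq S$ is ancestral in $G[S]$, then $\sum_{v_{S\setminus S'}}Q[S]=Q[S']$.
- **(Q3)** If $D$ is a district of $S$, then $Q[D]$ is determined by $Q[S]$ and $G$.

We test m-separation by moralization (Lauritzen et al., 1990). After each bidirected edge is replaced by a latent parent, $W$ m-separates $S$ from $S'$ exactly when it separates them in the moral graph of the ancestors of $S\cup S'\cup W$.

Fix disjoint sets $X,Y,C\subseteq V$ of treatments, outcomes and candidate covariates, with $Y\ne\emptyset$. Any remaining variables are recorded in the data but cannot be used as predictors. Fix a treatment value $x$, and let $P_x$ be $Q[V\setminus X]$ at that value. Put $H=G[V\setminus X]$. The notation $\mathrm{An}(S)$ means the ancestors of $S$ **in $H$**, including $S$. Ancestors in $G$ are written $\mathrm{An}_G(S)$. A model is *faithful* if every conditional independence of $P_x$ is an m-separation in $H$.

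The data are described by a family $\mathcal Z$ of subsets of $V$: we know $Q[V\setminus Z]$ for each $Z\in\mathcal Z$. Purely observational data correspond to $\mathcal Z=\{\emptyset\}$. A quantity is *identifiable* if all models with the same data agree on it. A set $W\subseteq C$ is *identifiable* if $P_x(Y\mid W)$ is.

The **pre-treatment setting** is that of Triantafillou et al. (2021). There $X$ and $Y$ are single variables, $X\to Y$ is the only directed edge leaving either, $C=V\setminus\{X,Y\}$, and $\mathcal Z=\{\emptyset\}$.

## 3 Markov Boundaries

### 3.1 Causal Markov Boundaries

We use the definition of Triantafillou et al. (2021), with general $X,Y,C,\mathcal Z$. We do not list the treatment as a member of the boundary.

**Definition 3.1.** In a given model, $W\subseteq C$ is a *CMB* if:

1. $W$ is identifiable;
2. $P_x(Y\mid W')=P_x(Y\mid W)$ for every identifiable $W'$ with $W\subseteq W'\subseteq C$;
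3. $P_x(Y\mid W')\ne P_x(Y\mid W)$ for every $W'\subsetneq W$.

In the pre-treatment setting, a *back-door set* is a subset of $C$ that m-separates $X$ from $Y$ once $X\to Y$ is deleted. A CMB need not be one. Consider this variant of the napkin graph (Pearl and Mackenzie, 2018):
$$A\to B\to X\to Y,\qquad X\leftrightarrow A\leftrightarrow M\leftrightarrow Y. \tag{1}$$
By (Q1) and (Q2), $\sum_aP(a)P(x,m,y\mid a,b)=Q[\{X\}]\,Q[\{M,Y\}]$. Hence
$$P_x(y\mid m)=\frac{\sum_aP(a)P(x,m,y\mid a,b)}{\sum_aP(a)P(x,m\mid a,b)} .$$
We will see that $\{M\}$ is the only CMB in every faithful model. Yet the path $X\leftarrow B\leftarrow A\leftrightarrow M\leftrightarrow Y$ is open given $M$.

The original proof of the back-door theorem treats the bidirected path in (1) as a witness of non-identifiability. That step fails because $A$ is an ancestor of $Y$ only through $X$.

### 3.2 Characterization

Our first definition adapts the hedges of Shpitser and Pearl (2006a) and their analogue for several experiments (Lee et al., 2019).

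**Definition 3.2.** Let $D\subseteq V\setminus X$ be c-connected. A *hedge for $D$* is a c-connected set $F\supseteq D$ that meets $X$ and in which every vertex of $F\setminus D$ has a child in $F$. The set $D$ is an *obstruction* if every $Z\in\mathcal Z$ that is disjoint from $D$ is also disjoint from some hedge for $D$. A subset of $V\setminus X$ is *clear* if it contains no obstruction.

With observational data alone, $D$ is an obstruction exactly when it has a hedge.

**Definition 3.3.** A *link* is a bidirected edge of $H$, or a directed edge of $H$ whose tail is outside $C$. For $W\subseteq C$, let $\mathrm{cor}(W)$ consist of $Y$ and all vertices joined to $Y$ by a path of links inside $\mathrm{An}(Y\cup W)$, ignoring directions. Sets of this form are *cores*. The *boundary* of a core $K$ is
$$\partial K=(K\cup\mathrm{Pa}(K))\cap C .$$
We write $\mathcal K$ for the family of inclusion-maximal clear cores.

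Identifiability is not monotone in $W$, but clearness of $\mathrm{cor}(W)$ is. This is what makes an exact description possible. For a loss function, the *risk* of $W$ is the infimum of the expected loss under $P_x$ over all rules that predict $Y$ from $W$.

**Theorem 3.4 (Main theorem).** Let $G,X,Y,C,\mathcal Z$ be arbitrary.

**(a)** In every faithful model, $K\mapsto\partial K$ is a bijection from $\mathcal K$ onto the set of CMBs.

**(b)** In every model, each $\partial K$ with $K\in\mathcal K$ is identifiable, and
$$P_x(y\mid v_{\partial K})\ \propto\sum_{v_{K\setminus(Y\cup C)}}Q[K].$$

**(c)** For every identifiable $W$ there is $K\in\mathcal K$ such that, in every model and for every loss, the risk of $\partial K$ is at most that of $W$. In any model in which $W$ is a CMB, we also have $W\subseteq\partial K$ and $P_x(Y\mid W)=P_x(Y\mid\partial K)$.

**(d)** For every $K\in\mathcal K$ there is a model in which $\partial K$ has strictly smaller logarithmic risk than $\partial K'$ for all other $K'\in\mathcal K$.

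In graph (1) the cores are $\{Y\}$, $\{Y,M\}$ and $\{Y,M,A\}$. The last has the hedge $\{Y,M,A,X\}$. A hedge for a subset of $\{Y,M\}$ would contain $A$, and hence its only child $B$, which has no bidirected edge. So $\mathcal K=\{\{Y,M\}\}$, and the only CMB is $\{M\}$.

The containment theorem survives without faithfulness and without pre-treatment covariates. Recall that the graphical Markov boundary of a variable consists of the other vertices in its district or its children's districts, and the other parents of those districts (Richardson, 2003).

**Corollary 3.5.** In every model, every CMB is contained in $\partial\,\mathrm{cor}(C)$. If $Y$ is a single variable and $C=V\setminus(X\cup Y)$, this set is the graphical Markov boundary of $Y$ in $H$, which is contained in that of $Y$ in $G$.

If $X\in\mathcal Z$, there are no obstructions and $\mathcal K=\{\mathrm{cor}(C)\}$. The interventional Markov boundary of Triantafillou et al. is thus a special case of Theorem 3.4. The next result is the corrected back-door theorem.

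**Theorem 3.6.** Consider the pre-treatment setting.

**(a)** For $K\in\mathcal K$, the set $\partial K$ is a back-door set if and only if $X$ and $Y$ lie in different districts of $\mathrm{An}_G(K)$.

**(b)** Suppose $\mathrm{Pa}(X)\subseteq\mathrm{An}(Y)$. Then a core is clear if and only if no bidirected edge joins it to $X$, and $\partial K$ is a back-door set for every $K\in\mathcal K$.

## 4 Finding causal Markov boundaries

Condition 2 of Definition 3.1 ranges over exponentially many supersets. For boundaries of cores, it is enough to try one new covariate at a time.

**Algorithm 1: FindCMB**$(G,X,Y,C,\mathcal Z)$

1. Set $K\leftarrow\mathrm{cor}(\emptyset)$. If $K$ is not clear, return "none".
2. While some $i\in C$ makes $\mathrm{cor}(\partial K\cup\{i\})$ clear and different from $K$, replace $K$ by that core.
3. Return $\partial K$.

**Theorem 4.1.** FindCMB runs in polynomial time. It returns "none" if $\mathcal K$ is empty, and otherwise returns $\partial K$ for some $K\in\mathcal K$. Whether a given set has this form is decidable in polynomial time. The family $\mathcal K$ can be listed in time $2^d$ times a polynomial, where $d=|\mathrm{cor}(C)\cap C|$.

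In the pre-treatment setting, $d$ counts only the covariates in the district of $Y$ in $H$. For unbounded $d$, listing is hard even when time polynomial in the length of the list is allowed.

**Theorem 4.2.** Deciding whether $|\mathcal K|\ge2$ is NP-complete, even in the pre-treatment setting with $\mathrm{Pa}(X)=\emptyset$. Unless P = NP, no algorithm lists the CMBs of faithful models in time polynomial in the sizes of the graph and the output.

## 5 Constructed features

A predictor may use a function of the covariates instead of a subset of them. Let $f\ge0$ be a function of $v_C$ that is not identically zero, and define
$$P_x(y\mid f)=\frac{\sum_{v_C}f(v_C)P_x(y,v_C)}{\sum_{v_C}f(v_C)P_x(v_C)} .$$
When $f$ is an indicator, this is the post-intervention distribution in a subgroup.

Let $E_f$ be the set of variables on which $f$ depends, and put $A_f=\mathrm{An}(Y\cup E_f)$. A covariate is *pinned* if it is constant on the support of $f$. A set $K$ with $Y\subseteq K\subseteq A_f$ *splits* $f$ if:

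- $f=f'f''$, where $f'$ is a function of $E_f\cap K$ and $f''$ is a function of $E_f\setminus K$; and
- every edge between $K$ and $A_f\setminus K$ is directed and has a pinned tail.

We also use the decomposition $f=\sum_{T\subseteq C}f_T$ of Hoeffding (1948). Here $f_T$ is the orthogonal projection of $f$, under the uniform measure, onto the span of the products $\prod_{i\in T}\eta_i(v_i)$ in which each $\eta_i$ sums to zero.

**Theorem 5.1.** There is a smallest set $K_f$ that splits $f$. Call $T\subseteq C$ *admissible* if $K_f\cap\mathrm{An}(Y\cup T)$ is clear. The following are equivalent:

1. $P_x(Y\mid f)$ is identifiable.
2. Every $T$ with $f_T\ne0$ is admissible.
3. $f$ is a sum of real-valued functions, each depending only on an admissible set.

**Corollary 5.2.** Suppose $\emptyset\in\mathcal Z$ and $C$ contains no descendant of $X$. Then $P_x(Y\mid f)$ is identifiable if and only if $f$ is a sum of real-valued functions, each depending only on an identifiable set.

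## 6 Related work

**Markov boundaries:** The closest work is Triantafillou et al. (2021), from which we take the problem and the definition. They also showed that CMBs need not exist or be unique.

**Identifiability:** Complete criteria for a *given* conditioning set are due to Shpitser and Pearl (2006b) for observational data. Lee et al. (2020) and Kivva et al. (2023) treat several experiments, the latter under positivity. Our Lemma A.5 is a form of these known criteria. Theorem 3.4 describes the optimal conditioning sets, and Theorem 5.1 replaces conditioning on values by conditioning on arbitrary events. Chen and Darwiche (2025) study a different refinement, in which particular treatment and outcome states are fixed.

**Stable prediction:** Subbaswamy et al. (2019) select an identifiable conditional interventional distribution by exhaustive search over covariate sets. Stable blankets (Pfister et al., 2021) have recently been studied with hidden variables (Xiang, 2026; Kühne et al., 2026). They require an ordinary conditional distribution to be invariant, which excludes the predictor found in graph (1).

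**Adjustment sets:** These can be listed with polynomial delay (van der Zander et al., 2019). Theorem 4.2 shows that CMBs behave differently, even when all of them are back-door sets.

**Proof techniques:** Lemma A.2 builds on the parity construction of Shpitser and Pearl (2006a) and on the perturbations along bidirected trees of Evans (2018). Our reduction is modeled on paths avoiding forbidden pairs (Gabow et al., 1976). The step from a hard second solution to hard listing follows Lawler et al. (1980).

## 7 Examples

All four examples use observational data only.

**Back-door sets can lose all the information.** In graph (1), no back-door set contains $M$. We saw that $\{M\}$ is not one, and adding $A$ or $B$ opens the bidirected path. Every back-door set therefore lies in $\{A,B\}$, which is independent of $Y$ under $P_x$. If $M$ and $Y$ are nearly exact copies of a fair latent bit, the CMB predicts $Y$ almost perfectly.

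**A recorded mediator.** Take $X\to M\to Y$, $X\leftrightarrow Y$ and $A\to M$, with $C=\{A\}$. The only core is $\{Y,M\}$, and it is clear. The CMB is $\{A\}$, although $A$ is outside the Markov boundary $\{X,M\}$ of $Y$ in $G$. So the second statement of Corollary 3.5 needs its condition on $C$.

**An identifiable union of non-identifiable subgroups.** Take $X\to Y$ and $X\leftrightarrow A_1\leftrightarrow A_2\leftrightarrow A_3\leftrightarrow Y$, with $A_i\in\{\pm1\}$. By Lemma A.5, each pair of covariates is identifiable, but $P_x(Y\mid a_1,a_2,a_3)$ is not identifiable at any value. Since
$$\mathbf 1\{a_1=a_2=a_3\}=\tfrac14(1+a_1a_2+a_1a_3+a_2a_3),$$
Corollary 5.2 shows that $P_x(Y\mid A_1=A_2=A_3)$ is identifiable.

**A feature that beats every identifiable subset.** Take $X\to Y\leftarrow E$. For $1\le i\le k$ add $X\leftrightarrow A_i\leftrightarrow B_i\leftrightarrow Y$, and add $A_i\to B_j$ for all $j\ne i$. This extends the non-uniqueness example of Triantafillou et al. By Theorem 3.6(b), $\mathcal K$ consists of the sets $\{Y,B_i\}$, with boundaries $\{E,B_i\}\cup\{A_j:j\ne i\}$.

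Let $E$ be uniform on $\{1,\dots,k\}$ and let the $A_i$ be independent noise. Let $U_i$ be a fair bit on $B_i\leftrightarrow Y$. Let $B_i$ copy $U_i$ and let $Y$ copy $U_E$, each with error probability $\delta$. By Theorem 3.4(c), every identifiable subset misclassifies $Y$ with probability at least $\frac12(1-\frac1k)$. Each level set of the feature $(E,B_E)$ depends on a single boundary, so its predictor is identifiable. It errs with probability at most $2\delta$.

## 8 Discussion

CMBs are the boundaries of the maximal clear cores. This description lets one find a CMB efficiently, and it gives an irredundant list of candidates for the best covariate set. Our results assume a known graph, finite state spaces and positive kernels, and they compare predictors by population risk. We have not addressed finite-sample selection, unknown graphs, or efficient optimization over constructed features.

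## References

- Y. Chen and A. Darwiche. On the granularity of causal effect identifiability. arXiv:2510.16703, 2025.
- R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2018.
- H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2, 1976.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.
- Y. Kivva, J. Etesami and N. Kiyavash. On identifiability of conditional causal effects. *UAI*, 2023.
- L. Kühne, F. Schur and J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.
- E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing* 9, 1980.
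- S. Lee, J. D. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- S. Lee, J. D. Correa and E. Bareinboim. General transportability: synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- J. Pearl and D. Mackenzie. *The Book of Why*. Basic Books, 2018.
- N. Pfister, E. G. Williams, J. Peters, R. Aebersold and P. Bühlmann. Stabilizing variable selection and regression. *Annals of Applied Statistics* 15, 2021.
- T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 2003.
- I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006a.
- I. Shpitser and J. Pearl. Identification of conditional interventional distributions. *UAI*, 2006b.
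- A. Subbaswamy, P. Schulam and S. Saria. Preventing failures due to dataset shift: learning predictive models that transport. *AISTATS*, 2019.
- J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.
- S. Triantafillou, F. Jabbari and G. F. Cooper. Causal Markov boundaries. arXiv:2103.07560, 2021. Conference version: Causal and interventional Markov boundaries, *UAI*, 2021.
- B. van der Zander, M. Liśkiewicz and J. Textor. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270, 2019.
- H. Xiang. Stable blanket with hidden variables and cycles. arXiv:2605.01856, 2026.

---

# Supplementary Materials

## A Proofs of the identifiability criteria

**Lemma A.1.** Clearness is decidable in polynomial time. If $K$ is clear and is a union of districts of a set $A$ that is ancestral in $H$, then $Q[K]$ is identifiable.

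*Proof.* Let $D\subseteq D'\subseteq V\setminus X$ be c-connected. If $F$ is a hedge for $D$, then $F\cup D'$ is a hedge for $D'$. Hence $D'$ is an obstruction whenever $D$ is. So a set is clear exactly when none of its districts is an obstruction.

Let $Z\in\mathcal Z$ be disjoint from $D$. Start with $F=V\setminus Z$. Alternately replace $F$ by the ancestors of $D$ in $G[F]$ and by the district of $F$ containing $D$, until a fixed point $F^*$ is reached. Each vertex of a hedge has a directed path to $D$ inside that hedge, so $F^*$ contains every hedge for $D$ that avoids $Z$. If $F^*$ meets $X$, it is itself such a hedge. This gives the test.

Now let $D$ be a district of $A$ contained in $K$. It is not an obstruction, so $F^*\cap X=\emptyset$ for some $Z\in\mathcal Z$ disjoint from $D$. Then $F^*$ is a c-connected subset of $\mathrm{An}(D)\subseteq A$, so $F^*=D$. By (Q2) and (Q3), $Q[V\setminus Z]$ determines $Q[D]$. Finally, (Q1) gives $Q[K]$. ∎

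An array attached to a variable $i$ is *zero-sum* if it sums to zero over $v_i$. For each $i$, fix a zero-sum function $\zeta_i(v_i)$ that is nowhere zero.

**Lemma A.2.** Let $D$ be an obstruction. For $i\in D$ let $g_i(v_i,v_{\mathrm{Pa}(i)})$ be zero-sum, and put $g_D=\prod_{i\in D}g_i$. For every model there are $t>0$ and a second model with the same data such that
$$Q'[V\setminus X]=Q[V\setminus X]+t\,g_D\,Q[V\setminus(X\cup D)].$$

*Proof.* Let $F_1,\dots,F_m$ be all the hedges for $D$. For $S\subseteq\{1,\dots,m\}$ put $F_S=D\cup\bigcup_{l\in S}F_l$. This set is c-connected. For each $j\in F_S\setminus D$ choose a child $c_S(j)\in F_S$.

For a configuration $a$ of $F_S\setminus D$ and a vertex $i\in F_S$, define
$$h_i^{S,a}=r_i\prod_{j:\,c_S(j)=i}\frac{\mathbf 1\{v_j=a_j\}}{\zeta_j(v_j)},\qquad
r_i=\begin{cases}g_i,&i\in D,\\ \zeta_i(v_i)\,\theta_i(a_i\mid v_{\mathrm{Pa}(i)},u_i),&i\notin D.\end{cases}$$
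This is a zero-sum function of $(v_i,v_{\mathrm{Pa}(i)},u_i)$. At one fixed vertex of $D$, multiply it by $(-1)^{|S|}$. The factors $\zeta_j$ cancel in the product, so
$$\sum_a\prod_{i\in F_S}h_i^{S,a}=(-1)^{|S|}g_D\prod_{j\in F_S\setminus D}\theta_j. \tag{S1}$$

For each pair $(S,a)$ take a bidirected spanning tree of $F_S$. Append a new independent uniform sign to the latent on each tree edge. Let $\chi_i^{S,a}$ be the product of these signs over the tree edges at $i$. Define
$$\theta_i'=\theta_i+\sum_{(S,a):\,i\in F_S}t^{1/|F_S|}\chi_i^{S,a}h_i^{S,a}.$$
For small $t>0$ these are positive kernels.

Let $Z\subseteq V$. Expand $\prod_{i\notin Z}\theta_i'$ and average over the new signs. Suppose that, in some term, the vertices using the summand $(S,a)$ form a nonempty proper subset of $F_S$. Then some tree edge has exactly one end in that subset. Its sign occurs once, so the term averages to zero.

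In a surviving term, each pair $(S,a)$ is therefore used by all of $F_S$ or by none of it. Every $F_S$ contains $D$, so at most one pair is used. By (S1),
$$Q'[V\setminus Z]=Q[V\setminus Z]+t\Big(\sum_{S:\,F_S\cap Z=\emptyset}(-1)^{|S|}\Big)g_D\,Q[V\setminus(Z\cup D)].$$

Let $Z\in\mathcal Z$. If $Z$ meets $D$, the sum is empty. Otherwise it runs over all subsets of the nonempty set $\{l:F_l\cap Z=\emptyset\}$, and so equals zero. For $Z=X$, only $S=\emptyset$ contributes. ∎

Fix $f$ as in Sec. 5. Let $N$ be the vector with entries $N_y=\sum_{v_C}f(v_C)P_x(y,v_C)$.

**Lemma A.3.** If $K$ splits $f$, then
$$P_x(y\mid f)\ \propto\sum_{v_{K\setminus Y}}f'\,Q[K],$$
where pinned variables outside $K$ are set to their pinned values.

*Proof.* Put $L=A_f\setminus K$. By (Q1) and (Q2), $N_y=\sum_{v_{A_f\setminus Y}}f'f''Q[K]Q[L]$. The only variables of $L$ that appear in $Q[K]$ are pinned. The same holds for the variables of $K$ that appear in $Q[L]$. Substituting their pinned values in these places changes no term with $f\ne0$. The sum then factors into the displayed expression and a sum over $v_L$ that does not involve $y$. The latter is nonzero because $N\ne0$. ∎

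For the next lemma, and for the implication 1⇒2 of Theorem 5.1, let every latent be a fair bit. Regard $N$ as a function of $\theta=(\theta_i)_{i\notin X}$. It is linear in each $\theta_i$ separately. It therefore extends to *signed kernels*, meaning real arrays that sum to one over $v_i$. A polynomial identity that holds on a dense subset of the positive kernels holds for all signed kernels.

Call $i\notin X$ *influential* if two positive choices of $\theta$ that differ only in $\theta_i$ give linearly independent vectors $N$.

**Lemma A.4.** The set $I$ of influential variables is the smallest set that splits $f$.

*Proof.* By Lemma A.3, $I$ is contained in every splitting set, and in particular in $A_f$. It remains to show that $I$ splits $f$. Put $J=V\setminus(X\cup I)$, and call $I$ and $J$ the two *sides*.

*Step 1: $N$ factors.* Fix a positive $\theta^0$ and put $b(\theta_I)=N(\theta_I,\theta_J^0)$. Changing the kernels in $J$ one at a time shows that $N(\theta)=a(\theta)b(\theta_I)$ for positive $\theta$. The scalar $a$ is the ratio of the entry sums of $N$ and $b$, so it is smooth.

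Let $i\in I$, and move $\theta_i$ to $\theta_i+tg$ with $g$ zero-sum. The identity takes the form
$$N^{(0)}+tN^{(1)}=a(t)\big(b^{(0)}+tb^{(1)}\big).$$
Since $i$ is influential, $b^{(0)}$ and $b^{(1)}$ are linearly independent for some $(\theta,g)$. A $2\times2$ minor is then a nonzero polynomial, so they are independent for a dense set of $(\theta,g)$. For these, both $a(t)$ and $ta(t)$ are affine in $t$, which forces $a(t)$ to be constant. By continuity, $a$ does not depend on $\theta_i$.

Thus $a=a(\theta_I^0,\theta_J)$, which is a polynomial in $\theta_J$. Hence
$$N(\theta)=a(\theta_J)\,b(\theta_I)\quad\text{for all signed kernels.} \tag{S2}$$

*Step 2: $f$ factors.* Let the kernels be point masses at a configuration $v$. Then (S2) reads $f(v_C)e_y=a(v_J)b(v_I)$, where $e_y$ is a unit vector. Changing a variable in $J$ can only rescale the right side, so $Y\subseteq I$. Summing the entries writes $f$ as a function of $v_I$ times a function of $v_J$. Since $f\not\equiv0$, both factors depend only on $E_f$.

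*Step 3: relays.* Let $k(y)$ be positive and injective, and put $\phi(v)=f(v_C)k(y)$. Then $\phi$ has one factor for each side. It depends exactly on the variables in $Y\cup E_f$, which we call *essential*. Pinned variables are essential.

By (S2), the expectation $\mathbb E_\theta\phi=\sum_yk(y)N_y$ has rank at most one when viewed as a matrix indexed by $\theta_I$ and $\theta_J$.

For $j\in A_f$, choose a directed path $\pi_j$ in $H$ from $j$ to an essential vertex, with no other essential vertex on it. The path may have length zero. Suppose $\pi_j$ lies on one side. That side has two configurations that differ only at the end of $\pi_j$ and give its factor different values $\phi_0\neq\phi_1$. Label them so that $\phi_0\ne0$.

Let $\sigma$ be any bit computed from the inputs of $j$. Choose deterministic kernels on that side under which $j$ encodes $\sigma$, the path copies this bit, and its last vertex takes the corresponding one of its two values. Hold the remaining variables of the side at the chosen configuration. The factor of that side then equals $\phi_\sigma$. We say that the side *relays* $\sigma$.

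*Step 4: directed edges.* Suppose an edge $i\to j$ inside $A_f$ joins the two sides and $i$ is not pinned. Choose such an edge with $i$ last in a topological order. The edges of $\pi_j$ have unpinned tails that come after $i$, so $\pi_j$ lies on the side of $j$.

Because $i$ is not pinned, its side has configurations $s,s'$ with $s_i\ne s_i'$ at which its factor takes nonzero values $\psi,\psi'$. Hold that side at $s$ or at $s'$. Let the other side relay either $0$ or $\mathbf 1\{v_i=s_i'\}$. The four expectations have determinant
$$\det\begin{pmatrix}\psi\phi_0&\psi\phi_0\\ \psi'\phi_0&\psi'\phi_1\end{pmatrix}=\psi\psi'\phi_0(\phi_1-\phi_0)\ne0,$$
which contradicts the rank bound.

*Step 5: bidirected edges.* Suppose an edge $i\leftrightarrow j$ inside $A_f$ joins the two sides, and let $U$ be its latent bit. By Step 4, $\pi_i$ and $\pi_j$ stay on their own sides. Let their factor values be $\psi_0,\psi_1$ and $\phi_0,\phi_1$, labeled as in Step 3. Let each side relay either $0$ or $U$. The four expectations have determinant
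$$\psi_0\phi_0\,\mathrm{Cov}(\psi_U,\phi_U)=\tfrac14\psi_0\phi_0(\psi_0-\psi_1)(\phi_0-\phi_1)\ne0,$$
again a contradiction. Hence $I$ splits $f$. ∎

**Proof of Theorem 5.1.** By Lemma A.4, $K_f=I$ exists. The implication 2⇒3 is immediate.

*1⇒2.* Suppose $f_T\ne0$, put $B=\mathrm{An}(Y\cup T)$, and suppose $D\subseteq K_f\cap B$ is an obstruction. Let $N_g$ be $N$ with $\theta_i$ replaced by a zero-sum $g_i(v_i,v_{\mathrm{Pa}(i)})$ for each $i\in D$. By Lemma A.2 and identifiability, $N+tN_g$ is proportional to $N$ for some $t>0$. So $N_g$ is a multiple of $N$ for every positive $\theta$.

Pick $j\in D$. It is influential, so for a dense set of choices of the other kernels, $N$ takes two linearly independent values as $\theta_j$ varies. But $N_g$ does not involve $\theta_j$. Hence $N_g=0$ on that dense set, and so for all signed kernels. A zero-sum array is a difference of two signed kernels. Therefore $N$ also vanishes when every kernel in $B$ is replaced by a zero-sum function of $(v_i,v_{\mathrm{Pa}(i)})$.

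Since $f_T\ne0$, there are zero-sum functions $\eta_i(v_i)$, $i\in T$, with $\sum_{v_C}f\prod_{i\in T}\eta_i\ne0$. Put $\eta_i=\zeta_i$ for $i\in B\setminus T$. For each $l\in B\setminus(Y\cup T)$ choose a child $c(l)\in B$. For $i\in B$ define
$$g_i=\eta_i(v_i)\prod_{l:\,c(l)=i}\zeta_l(v_l)^{-1}.$$
These functions are zero-sum, and their product is $\prod_{i\in Y\cup T}\eta_i$. With uniform kernels outside $B$, entry $y$ of the resulting vector is a positive multiple of
$$\prod_{i\in Y}\zeta_i(y_i)\sum_{v_C}f\prod_{i\in T}\eta_i .$$
This is nonzero, a contradiction.

*3⇒1.* Put $K=K_f$. Fix the variables of $C\setminus K$ at a configuration where $f''\ne0$. Subsets of admissible sets are admissible, so this writes $f'=\sum_lf_l$, where each $f_l$ depends only on an admissible set $T_l\subseteq K$.

Let $K_l=K\cap\mathrm{An}(Y\cup T_l)$. No bidirected edge joins $K$ to $A_f\setminus K$, so $K_l$ is a union of districts of $\mathrm{An}(Y\cup T_l)$. It is clear, so $Q[K_l]$ is identifiable by Lemma A.1. It is also ancestral in $G[K]$. By (Q2),
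$$\sum_{v_{K\setminus Y}}f'Q[K]=\sum_l\sum_{v_{K_l\setminus Y}}f_l\,Q[K_l].$$
Lemma A.3 completes the proof. ∎

For $W\subseteq C$, delete from $H[\mathrm{An}(Y\cup W)]$ the directed edges with tail in $W$. Let $R(W)$ be the union of the connected components that meet $Y$, ignoring directions.

**Lemma A.5.** For any value $w$, the distribution $P_x(Y\mid W=w)$ is identifiable if and only if $R(W)$ is clear. In every model,
$$P_x(y\mid w)\propto\sum_{v_{R(W)\setminus(Y\cup W)}}Q[R(W)].$$

*Proof.* Take $f=\mathbf 1\{v_W=w\}$. Every variable of $W$ is pinned and $f$ factors over any partition of $W$, so $K_f=R(W)$. Moreover, $f_T\ne0$ exactly when $T\subseteq W$. Apply Theorem 5.1 and Lemma A.3. ∎

**Proof of Corollary 5.2.** Here $P_x(v_C)=P(v_C)$. If $f=\sum_lf_l(v_{T_l})$ with each $T_l$ identifiable, then
$$N_y=\sum_l\sum_{v_{T_l}}f_l(v_{T_l})P(v_{T_l})P_x(y\mid v_{T_l})$$
is identifiable, and so is $P_x(Y\mid f)$.

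Conversely, suppose $P_x(Y\mid f)$ is identifiable. Let $\Pi$ be the set of pinned variables, let $f_T\ne0$, and put $T'=T\cup\Pi\subseteq E_f$. The function $f$ is a product of point indicators on $\Pi$ and a function of the other variables. Hence $f_{T'}\ne0$, and $T'$ is admissible.

Every edge used in forming $R(T')$ lies in $A_f$ and is either bidirected or has an unpinned tail. So $R(T')\subseteq K_f\cap\mathrm{An}(Y\cup T')$, which is clear. By Lemma A.5, $f_T$ is a function of the identifiable set $T'$. ∎

## B Proofs for causal Markov boundaries

The maps $\mathrm{cor}$ and $\partial$ are monotone, and $\mathrm{cor}(W)\subseteq R(W)$. We use these facts without comment.

**Lemma B.1.** Let $K=\mathrm{cor}(W)$.

**(a)** $\mathrm{An}(K)=\mathrm{An}(Y\cup(K\cap C))=\mathrm{An}(Y\cup\partial K)$.

**(b)** The sets $K\cap C$, $\partial K$ and $W\cup\partial K$ all have core $K$.

**(c)** If $W\supseteq\partial K$, then $R(W)=K$ and
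$$P_x(y\mid v_W)=P_x(y\mid v_{\partial K})\propto\sum_{v_{K\setminus(Y\cup C)}}Q[K].$$

*Proof.* (a) A vertex of $K\setminus(Y\cup C)$ has a child in $\mathrm{An}(Y\cup W)$. The edge to that child is a link, so the child is in $K$. Thus every vertex of $K$ has a directed path inside $K$ to $Y\cup(K\cap C)$. Also $Y\cup(K\cap C)\subseteq Y\cup\partial K\subseteq\mathrm{An}(K)$.

(b) In each case the relevant ancestral set contains $K$ and lies inside $\mathrm{An}(Y\cup W)$. So its paths of links from $Y$ reach exactly $K$.

(c) Besides links, the definition of $R(W)$ retains only directed edges with tail in $C\setminus W$. If such an edge had an end in $K$, its tail would lie in $\partial K\subseteq W$. Hence $R(W)=K$. By (b), the same holds for $\partial K$. Apply Lemma A.5 to both sets, noting that $K\cap C\subseteq\partial K$. ∎

**Lemma B.2.** Let $K$ be a core. In a faithful model, $P_x(Y\mid\partial K)$ depends on every $i\in\partial K$.

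*Proof.* It suffices to show that $\partial K\setminus\{i\}$ does not m-separate $i$ from $Y$ in $H$. By Lemma B.1(a), the ancestral set to be moralized contains $K\cup\partial K$.

There is a path from $Y$ to $i$ made of links inside $K$, followed, if $i\notin K$, by one directed edge with tail $i$. Insert the latent parents on its bidirected edges. No edge of the resulting path has its tail in $C\setminus\{i\}$. So every interior vertex in $C$ is a collider, and its two neighbors on the path lie outside $C\setminus\{i\}$. These neighbors are adjacent in the moral graph. Bypassing all such colliders gives a path that avoids $\partial K\setminus\{i\}$. ∎

**Proof of Theorem 3.4.**

*(b)* By Lemma B.1, $R(\partial K)=K$ and the formula holds. Since $K$ is clear, Lemma A.5 gives identifiability.

*(c)* Let $W$ be identifiable. Then $R(W)$ is clear, and so is $K_0=\mathrm{cor}(W)$. Choose $K\in\mathcal K$ containing $K_0$, and put $W^+=W\cup\partial K_0$. By Lemmas B.1 and A.5, $W^+$ is identifiable and $P_x(Y\mid W^+)=P_x(Y\mid\partial K_0)$. Enlarging a covariate set cannot increase its risk, so
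$$\mathrm{risk}(W)\ge\mathrm{risk}(W^+)=\mathrm{risk}(\partial K_0)\ge\mathrm{risk}(\partial K).$$

Suppose $W$ is a CMB. Condition 2, applied to $W^+$, gives $P_x(Y\mid W)=P_x(Y\mid\partial K_0)$. By positivity this holds at every configuration. The common function therefore depends only on $W\cap\partial K_0$, and so equals $P_x(Y\mid W\cap\partial K_0)$. Condition 3 forces $W\subseteq\partial K_0\subseteq\partial K$. Condition 2 then gives $P_x(Y\mid W)=P_x(Y\mid\partial K)$.

*(a)* By (c) and Lemma B.2, every CMB equals $\partial K$ for some $K\in\mathcal K$.

Conversely, let $K\in\mathcal K$. Condition 1 for $\partial K$ is (b), and Condition 3 follows from Lemma B.2. For Condition 2, let $W'\supseteq\partial K$ be identifiable. Its core is clear and contains $\mathrm{cor}(\partial K)=K$, so it equals $K$. Lemma B.1(c) gives $P_x(Y\mid W')=P_x(Y\mid\partial K)$. The map is injective because $\mathrm{cor}(\partial K)=K$.

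*(d)* Let $H'$ be the graph on $V\setminus X$ that keeps only the directed edges of $H$ with head in $K$ and the bidirected edges inside $K$. All links inside $K$ survive. No link of $H'$ leaves $K$, because a parent of $K$ in $H$ that is outside $C$ already belongs to $K$. By the proof of Lemma B.1(a), every vertex of $K$ is still an ancestor of $Y\cup C$. So in $H'$ the core of $C$ is $K$, with the same boundary.

For a DAG with fixed finite state spaces of size at least two, almost every choice of kernels is faithful (Meek, 1995). Apply this to $H'$ with binary latent parents to obtain a positive faithful model. Extend it to a model of $G$ by ignoring the deleted inputs and giving $X$ uniform kernels.

By Lemmas B.1(c) and B.2, applied in $H'$, we have $P_x(Y\mid C)=P_x(Y\mid\partial K)$, and this function depends on all of $\partial K$. If $W\not\supseteq\partial K$, it follows that $P_x(Y\mid W)\ne P_x(Y\mid C)$. The conditional entropy of $Y$ given $W$ is then strictly larger than that given $C$, which equals that given $\partial K$. Finally, if $K'\in\mathcal K$ and $\partial K'\supseteq\partial K$, then $K'\supseteq K$ by Lemma B.1(b), so $K'=K$. ∎

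**Proof of Corollary 3.5.** Every core lies in $\mathrm{cor}(C)$, so the first statement follows from Theorem 3.4(c). Under the stated conditions, the links are the bidirected edges of $H$ and the edges out of $Y$. Thus $\mathrm{cor}(C)$ is the union of the districts of $Y$ and of its children in $H$. Districts, children and parents in $H$ are contained in their counterparts in $G$. ∎

**Proof of Theorem 3.6.** In this setting all links are bidirected. For a core $K$, put $B=\mathrm{An}_G(K)$ and let $K'\supseteq K$ be the district of $B$ that contains $Y$.

We first show that *if $X\notin K'$, then $K'$ is a clear core*. Since $K'\subseteq\mathrm{An}(K')\subseteq B$, we have $K'=\mathrm{cor}(K'\setminus Y)$. A hedge for a subset of $K'$ would lie in $B$ and be c-connected. It would therefore lie in $K'$ and miss $X$, which is impossible.

(a) Let $K\in\mathcal K$ and delete $X\to Y$. By Lemma B.1(a), the measured ancestors of $\{X,Y\}\cup\partial K$ in the resulting graph form the set $B$.

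If $X\in K'$, take a bidirected path from $X$ to $Y$ in $B$. Its latents, together with $X$ and $Y$, form a path in the moral graph that avoids $\partial K$. So $\partial K$ is not a back-door set.

If $X\notin K'$, then $K'=K$ by maximality. Consider the set formed by $Y$ and the latents with a child in $K$. Since $K$ is a district of $B$, every child in $B$ of such a latent lies in $K$. Since $X$ and $Y$ now have no children, every outside neighbor of this set in the moral graph lies in $\partial K$. So $\partial K$ separates $Y$ from $X$.

(b) Here $B=\mathrm{An}(K)\cup\{X\}$, and $K$ is a district of $\mathrm{An}(K)$. If a bidirected edge joins $K$ to $X$, then $K\cup\{X\}$ is a hedge for $K$. Otherwise $K'=K$ and $X\notin K'$, so $K$ is clear. For $K\in\mathcal K$ the second case holds, and (a) applies. ∎

**Proof of Theorem 4.1.** Every core contains $\mathrm{cor}(\emptyset)$, so $\mathcal K$ is empty exactly when that core is not clear. Each iteration strictly enlarges $K$, by Lemma B.1(b). There are thus at most $|V|$ iterations, each taking polynomial time by Lemma A.1.

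Suppose $K\subsetneq K'$ are clear cores. Some link joins $K$ to a vertex $j\in K'\setminus K$. We have $j\notin\mathrm{An}(K)$, since otherwise $j\in\mathrm{cor}(\partial K)=K$. By Lemma B.1(a), $j$ is then an ancestor of some $i\in\partial K'$. Hence
$$K\cup\{j\}\subseteq\mathrm{cor}(\partial K\cup\{i\})\subseteq\mathrm{cor}(\partial K')=K'.$$
So the loop stops at a clear core exactly when that core is maximal.

To recognize $W$, compute $K=\mathrm{cor}(W)$. Check that $K$ is clear, that the loop stops at $K$, and that $W=\partial K$. To list $\mathcal K$, test $\mathrm{cor}(S)$ for every $S\subseteq\mathrm{cor}(C)\cap C$. By Lemma B.1(b), every core arises in this way. ∎

**Proof of Theorem 4.2.** Two distinct members of $\mathcal K$ form a certificate, which can be checked by Theorem 4.1. For hardness, take a 3-CNF formula in $z_1,\dots,z_n$ with at least one clause.

Create vertices $X,Y,R,S$, one vertex for each literal, and vertices $O_{j1},O_{j2},O_{j3}$ for each clause $j$. Add the following edges:

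- $X\to Y$, $X\leftrightarrow R$ and $R\to S$;
- all bidirected edges between consecutive layers of $\{Y\},\{z_1,\neg z_1\},\dots,\{z_n,\neg z_n\},\{S\}$;
- a *clause path* $Y\leftrightarrow O_{j1}\leftrightarrow O_{j2}\leftrightarrow O_{j3}\leftrightarrow R$ for each $j$;
- a directed edge from $O_{jr}$ to the negation of the $r$-th literal of clause $j$.

This graph is acyclic and lies in the pre-treatment setting. By Theorem 3.6(b), a core is clear exactly when it omits $R$.

The set $K_0=V\setminus\{X,R,S\}$ is ancestral in $H$ and c-connected, so it is a clear core. A core containing $K_0$ and $S$ has $R$ as an ancestor, and so contains $R$. Thus $K_0\in\mathcal K$, and $|\mathcal K|\ge2$ exactly when some clear core contains $S$.

Given a satisfying assignment, let $W$ consist of $S$ and the true literals. Then $S\in\mathrm{cor}(W)$. The vertex $O_{jr}$ lies in $\mathrm{An}(Y\cup W)$ only if the $r$-th literal of clause $j$ is false. Each clause path therefore has a missing vertex. Every bidirected path from $Y$ to $R$ in $H$ is a clause path, so $R\notin\mathrm{cor}(W)$.

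Conversely, let a clear core $K$ contain $S$. It contains a bidirected path from $Y$ to $S$, and hence a literal from every layer. Choose one such literal per layer and make it true. If clause $j$ were false, then $O_{j1},O_{j2},O_{j3}$ and $R$ would all lie in $\mathrm{An}(K)$. This would force $R\in K$. So the assignment satisfies the formula.

Finally, suppose a listing algorithm ran in time polynomial in its input and output. Run it on this graph for the time it is allowed when there is one CMB. It halts with exactly one set if and only if the formula is unsatisfiable, which would give P = NP. ∎
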